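# Piecewise constraint qualification and strong stationarity via the homology of the degenerate set

Claude

*Autonomous unpublished manuscript*

**Abstract.** For parametric complementarity constraints with $n$ design variables and $k$ degenerate indices, the piecewise Mangasarian–Fromovitz constraint qualification consists of $2^k$ separate conditions. We prove that it is equivalent to one linear independence condition together with the nonvanishing of one homology group, computed from at most $(k+1)^n$ linear feasibility problems. For fixed $n$ and rational gradients, the qualification can therefore be verified in polynomial time, and the branches violating it can be listed with polynomial delay. Under the exponential time hypothesis, the exponent cannot be reduced to $o(n)$.

The same construction gives a primal-dual optimality condition. Under the qualification, every local minimizer has multipliers satisfying the sign conditions of strong stationarity at all but $n-1$ degenerate indices. This bound is attained for every $n$. In particular, under the qualification, B-stationarity and strong stationarity coincide for $n=1$, whereas deciding B-stationarity is coNP-complete for $n=2$.

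**Key words.** equilibrium constraints, constraint qualification, strong stationarity, nerve of a covering, Alexander duality, computational complexity.

**AMS subject classifications.** 90C33, 90C46, 90C60, 52A35.

## 1. Introduction

We are concerned with the set

$$D:=\{(x,y)\in\mathbb R^n\times\mathbb R^m \mid g(x,y)\ge 0,\ y\ge 0,\ \langle g(x,y),y\rangle=0\}\tag{1.1}$$

and with the mathematical program with equilibrium constraints (MPEC)

$$\text{minimize } f(x,y)\quad\text{subject to } (x,y)\in D.\tag{1.2}$$

The components of $x$ are the *design variables*. We fix $z^*=(x^*,y^*)\in D$, and assume that $g$ is continuously differentiable near $z^*$ and that $f$ is differentiable at $z^*$. Put

$$I_0:=\{i\mid y_i^*=0=g_i(z^*)\},\quad I_g:=\{i\mid y_i^*>0\},\quad I_y:=\{i\mid g_i(z^*)>0\}.$$

The degenerate set $I_0$ is assumed to have $k\ge1$ elements. Near $z^*$, the set $D$ is the union of $2^k$ *branches*, one for each partition $(R,Q)$ of $I_0$:

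$$D_{RQ}:=\left\{(x,y)\ \middle|\ \begin{array}{ll} y_i=0,\ i\in R\cup I_y; & g_i(x,y)\ge0,\ i\in R\\ g_i(x,y)=0,\ i\in Q\cup I_g; & y_i\ge 0,\ i\in Q\end{array}\right\}.$$

The *piecewise MFCQ* requires the Mangasarian–Fromovitz constraint qualification at $z^*$ for every branch [8, 11, 21]. It is the natural condition under which the tangent cone to $D$ is obtained by linearization. It is weaker than the linear independence constraint qualification (LICQ) for MPEC, which cannot hold when $k>n$.

Its apparent drawback is the number of branches. Izmailov and Solodov [8] showed that the piecewise MFCQ implies a 2-regularity condition, and noted as an advantage of the latter that it involves no decomposition of $D$. They also identified the dual of the tangent cone as the obstacle to primal-dual optimality conditions. This suggests two questions. Must the branches be enumerated in order to verify the piecewise MFCQ? And what does it yield beyond a separate multiplier for each branch?

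Both answers are governed by $n$. We attach to $z^*$ a simplicial complex $\Delta$ on $I_0$ and an integer $r\le n$, and prove the following.

1. The piecewise MFCQ holds if and only if the gradients of the equality constraints indexed by $I_g\cup I_y$ are linearly independent and $\widetilde H_{r-2}(\Delta)\ne0$ (Theorem 3.2).
2. For fixed $n$ and rational gradients, this is a polynomial-time test (Corollary 3.3). Its exponent has the optimal order under the exponential time hypothesis. In contrast, the condition of 2-regularity on a dense set of directions, used in [8], is coNP-hard to verify already for $n=1$ (Theorem 3.4).
3. Under the piecewise MFCQ, a local minimizer has multipliers that violate the sign conditions of strong stationarity at no more than $r-1$ indices, however large $k$ is (Theorem 4.1). The bound is sharp.
4. Under the piecewise MFCQ, the dual of the tangent cone is given by the strong stationarity system when $n=1$. For $n=2$ it need not have any polyhedral description of polynomial size (Corollary 4.2 and Theorem 4.3).

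Strong stationarity of local minimizers is known under LICQ [17], and under partial independence or sign conditions on the gradients [16, 6, 1]. Under weaker qualifications one obtains M-stationarity [14, 21], which does not limit the number of wrong signs. See [20] for recent work on reducing the cost of verifying B-stationarity.

The closest precedent for our approach is the theory of hidden Minkowski matrices and of linear complementarity problems solvable by linear programming [12, 15, 13]. It concerns the same geometry as our case $r=1$, so the main novelty here is $r\ge2$. Alexander duality was applied to polytopes in [2], and a homological test for completeness of a convex hull computation was given in [9]. We know of no earlier use of these tools to verify a constraint qualification.

Section 2 proves two results on coverings by convex sets. Section 3 applies the first to the piecewise MFCQ, and Section 4 applies the second to optimality conditions.

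All gradients are evaluated at $z^*$, and $e^i$ is the gradient of $y_i$. Directions are written $h=(u,v)\in\mathbb R^n\times\mathbb R^m$. Inequalities between vectors are componentwise. The tangent cone is $T_D(z^*)$, and $C^*$ is the positive dual of a cone $C$. In complexity statements the input is the list of gradients, assumed rational, together with the index sets.

## 2. Elements of the theory of convex coverings

Let $I$ be a set with $k\ge1$ elements. A *complex* on $I$ is a family of subsets of $I$, called faces, which is closed under taking subsets. We allow both the empty family and the family $\{\emptyset\}$.

We use reduced homology over $\mathbb Z_2$. Thus a $j$-chain is a sum of faces with $j+1$ elements, and $\partial\sigma=\sum_{i\in\sigma}(\sigma\setminus\{i\})$. The groups $\widetilde H_j$ vanish for $j<-1$. The group $\widetilde H_{-1}$ is nonzero only for the complex $\{\emptyset\}$, which represents the empty space.

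Three classical facts will be needed.

- **Nerve theorem** [7, Corollary 4G.3]. Let $U_i$, $i\in I$, be open convex subsets of a finite-dimensional affine space. Their union has the homology of the *nerve*, the complex consisting of $\emptyset$ and all $\tau\subset I$ with $\bigcap_{i\in\tau}U_i\ne\emptyset$.
- **Alexander duality** [3]. For a complex $\mathcal N$ on $I$, let $\mathcal N^\vee:=\{\sigma\subset I\mid I\setminus\sigma\notin\mathcal N\}$. Then $\dim\widetilde H_j(\mathcal N)=\dim\widetilde H_{k-j-3}(\mathcal N^\vee)$ for every $j$.
- If $d\ge1$ and $U$ is a proper open subset of the sphere $S^{d-1}$, then $\widetilde H_{d-1}(U)=0$. This is immediate for $d=1$, and follows from [7, Proposition 3.29] for $d\ge2$.

Consider a Euclidean space whose coordinates are partitioned into nonempty *blocks*, indexed by $I$. Write $w^i$ for the $i$th block of a vector $w$. Let $W$ be a linear subspace, and put

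$$d:=\dim W,\qquad r:=k-d.$$

A *selection* $s$ picks one coordinate from each block, and $w_s\in\mathbb R^k$ is the vector of selected coordinates. We call $s$ *regular* if

$$w\in W,\quad w_s\ge0\quad\Longrightarrow\quad w=0.$$

Define the complex

$$\Delta:=\{\sigma\subset I\mid \exists\,\xi\in W^\perp\setminus\{0\}:\ \xi\ge0,\ \ \xi^i=0\ \ \forall\, i\in\sigma\}.\tag{2.1}$$

Finally, let $\mathcal N$ be the nerve of the open convex cones

$$U_i:=\{w\in W\mid w^i>0\},\qquad i\in I.$$

**Lemma 2.1.** *All selections are regular if and only if $\bigcup_i U_i=W\setminus\{0\}$. Moreover, $\Delta=\mathcal N^\vee$.*

*Proof.* A vector $w\in W$ belongs to no $U_i$ exactly when each of its blocks has a nonpositive coordinate. This means that $(-w)_s\ge0$ for some $s$, and the first assertion follows.

The set $I$ is a face of neither $\Delta$ nor $\mathcal N^\vee$. Let $\sigma\ne I$, and let $W_\sigma$ be the projection of $W$ onto the blocks outside $\sigma$. Its orthogonal complement consists of the restrictions of those $\xi\in W^\perp$ that vanish on the blocks in $\sigma$. By Gordan's theorem, this complement contains a nonzero nonnegative vector if and only if $W_\sigma$ contains no positive vector. The first statement says that $\sigma\in\Delta$, and the second that $I\setminus\sigma\notin\mathcal N$. ∎

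**Theorem 2.2.** *All selections are regular if and only if $\widetilde H_{r-2}(\Delta)\ne0$. In that case $r\ge1$, and $\Delta$ has the homology of an $(r-2)$-dimensional sphere.*

*Proof.* Let $U:=\bigcup_iU_i\subset W\setminus\{0\}$. By the nerve theorem, Alexander duality and Lemma 2.1,

$$\dim\widetilde H_j(U)=\dim\widetilde H_{k-j-3}(\Delta)\qquad\forall\, j.\tag{2.2}$$

The degree $j=d-1$ on the left corresponds to the degree $r-2$ on the right.

If all selections are regular, then $U=W\setminus\{0\}$. Its reduced homology is one-dimensional and concentrated in degree $d-1$, also when $d=0$. This gives the homology of $\Delta$, and forces $r-2\ge-1$.

If some selection is not regular, then $d\ge1$, and $U$ deformation retracts onto a proper open subset of the unit sphere of $W$. Hence $\widetilde H_{d-1}(U)=0$, and (2.2) gives $\widetilde H_{r-2}(\Delta)=0$. ∎

The duality is what makes this useful. The question is about a sphere whose dimension may be large, but the answer depends only on the faces of $\Delta$ with at most $r$ elements.

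The second result concerns translates of $W$. It is in the spirit of Lebesgue's covering theorem.

**Theorem 2.3.** *Suppose that all selections are regular. Let $\Lambda$ be a translate of $W$ which, for every selection $s$, contains a vector $w$ with $w_s\ge0$. Then the following hold.*

1. *Every $w\in\Lambda$ has at least one nonnegative block.*
2. *Every $(r-2)$-cycle of $\Delta$ which is not a boundary contains a face $\sigma$ with the following property: some $w\in\Lambda$ satisfies $w^i\ge0$ for all $i\notin\sigma$.*

*In particular, some $w\in\Lambda$ has at least $k-r+1$ nonnegative blocks.*

*Proof.* If $w\in\Lambda$ has no nonnegative block, then $w_s<0$ for some $s$. Choose $\bar w\in\Lambda$ with $\bar w_s\ge0$. Then $\bar w-w\in W$ and $(\bar w-w)_s>0$, contrary to the regularity of $s$. This proves the first assertion.

Define

$$\mathcal N_\Lambda:=\{\tau\subset I\mid \exists\,w\in\Lambda:\ w^i\ge0\ \ \forall\, i\in\tau\}.$$

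By the Farkas lemma, an inconsistent finite system of linear inequalities stays inconsistent when its right-hand sides are slightly relaxed. Thus, for small $\varepsilon>0$, the complex $\mathcal N_\Lambda$ is the nerve of the open convex sets

$$\{w\in\Lambda\mid\text{all coordinates of } w^i \text{ exceed } -\varepsilon\},\qquad i\in I.$$

By the first assertion, these sets cover $\Lambda$, which is contractible. Hence all reduced homology groups of $\mathcal N_\Lambda$ vanish. By duality, so do those of $\Delta_\Lambda:=\mathcal N_\Lambda^\vee$.

Next, $\mathcal N\subset\mathcal N_\Lambda$. Indeed, if $w\in\bigcap_{i\in\tau}U_i$ and $\bar w\in\Lambda$, then the blocks of $\bar w+tw$ indexed by $\tau$ are positive for large $t$. Therefore $\Delta_\Lambda\subset\Delta$.

Let $\zeta$ be an $(r-2)$-cycle of $\Delta$ which is not a boundary. If all its faces belonged to $\Delta_\Lambda$, it would be a boundary in $\Delta_\Lambda$, and hence in $\Delta$. So some face $\sigma$ of $\zeta$ satisfies $I\setminus\sigma\in\mathcal N_\Lambda$, which is the second assertion.

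Such a cycle exists by Theorem 2.2, and its faces have $r-1$ elements. This gives the last claim. ∎

The following example shows how these objects arise from (1.1).

**Example 2.1.** Let $n=1$, $z^*=0$ and $g_i(x,y)=x-y_i$ for $i=1,\dots,m$, so that $k=m$. The linear dependencies $\sum_i(\lambda_ie^i+\nu_i\nabla g_i)=0$ form the subspace

$$W=\Big\{(\lambda_i,\nu_i)_{i\le k}\ \Big|\ \lambda=\nu,\ \ \sum_i\nu_i=0\Big\}.$$

Here $r=1$, and LICQ fails for $k\ge2$. A nonzero element of $W$ has a positive block, so all $2^k$ selections are regular.

The nonnegative vectors in $W^\perp$ have blocks $(v_i,u-v_i)$ with $0\le v_i\le u$. If one block vanishes, then all do. Thus $\Delta=\{\emptyset\}$, as Theorem 2.2 predicts.

## 3. Piecewise MFCQ for MPEC

All branches have the same active gradients. Consider the condition

$$\nabla g_i,\ i\in I_g,\quad e^i,\ i\in I_y,\quad\text{are linearly independent,}\tag{3.1}$$

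and let $Z$ be the subspace orthogonal to these vectors. Define $A:Z\to\mathbb R^{2k}$ by

$$(Ah)^i:=(v_i,\langle\nabla g_i,h\rangle),\qquad i\in I_0.$$

The *relaxed cone* and the *linearized cone* are

$$P:=\{h\in Z\mid Ah\ge0\},\qquad L:=\{h\in P\mid v_i\langle\nabla g_i,h\rangle=0\ \ \forall\, i\in I_0\}.$$

The cone $L$ is the union of the linearizations of the branches. Hence $T_D(z^*)=L$ under the piecewise MFCQ. Put

$$r:=\operatorname{rank}\{\nabla g_i,\ i\in I_0\cup I_g;\ \ e^i,\ i\in I_0\cup I_y\}-m.\tag{3.2}$$

These are $m+k$ vectors in $\mathbb R^{n+m}$, so $r\le\min\{n,k\}$. LICQ means that $r=k$.

**Definition 3.1.** *The degeneracy complex $\Delta$ of $z^*$ consists of those $\sigma\subset I_0$ for which the linear system*

$$h\in P,\qquad (Ah)^i=0\ \ \forall\, i\in\sigma,\qquad \sum_{i\in I_0}\big(v_i+\langle\nabla g_i,h\rangle\big)=1\tag{3.3}$$

*has a solution.*

Thus a face of $\Delta$ is a set of indices that can all stay degenerate along a nontrivial direction of the relaxed cone. The definition involves neither branches nor complementarity conditions.

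**Theorem 3.2.** *The piecewise MFCQ holds at $z^*$ if and only if (3.1) holds and*

$$\widetilde H_{r-2}(\Delta)\neq0.\tag{3.4}$$

*Proof.* We use the standard dual form of MFCQ: a linear combination of the active gradients, with nonnegative coefficients for the inequality constraints, vanishes only if it is trivial. This shows that (3.1) is necessary, so assume it from now on.

Apply Section 2 with $I=I_0$, blocks $w^i=(\lambda_i,\nu_i)$, and $W:=(AZ)^\perp$. We have $w\in W$ if and only if

$$\sum_{i\in I_0}(\lambda_ie^i+\nu_i\nabla g_i)\in Z^\perp.$$

This says that $w$ can be completed, by coefficients for the vectors in (3.1), to a vanishing combination of all active gradients. By (3.1) the completion is unique, and it is zero when $w=0$.

Associate with $(R,Q)$ the selection of $\nu_i$ for $i\in R$ and of $\lambda_i$ for $i\in Q$. These are the coefficients of the inequality constraints of $D_{RQ}$. Hence this branch satisfies MFCQ exactly when the selection is regular.

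There are $m-k$ vectors in (3.1), so $\dim AZ=(r+m)-(m-k)=r+k$. Therefore $\dim W=k-r$, and (3.2) agrees with the number $r$ of Section 2. Since $W^\perp=AZ$, the complex (2.1) is the degeneracy complex. Theorem 2.2 completes the proof. ∎

Condition (3.4) fails for $r\le0$. For $r=1$, it says that (3.3) is solvable for $\sigma=\emptyset$ and for no singleton. For $r=2$, it says that the graph formed by the vertices and edges of $\Delta$ has at least two components.

**Corollary 3.3.** *The piecewise MFCQ can be decided by Gaussian elimination and the solution of at most*

$$\binom k{r-2}+\binom k{r-1}+\binom kr\le(k+1)^n$$

*linear systems of the form (3.3). For rational gradients, the running time is $(k+1)^{O(n)}$ times a polynomial in the input length. Moreover, the branches that violate MFCQ can be listed with a delay of this order between consecutive outputs.*

*Proof.* First check (3.1) and compute $r$. If (3.1) fails, every branch violates MFCQ. If $r\le0$, the piecewise MFCQ fails. Otherwise, determine the faces of $\Delta$ with $r-2$, $r-1$ and $r$ elements. Let $N$ be the number of faces with $r-1$ elements, and let $\partial_j$ be the boundary matrix on $j$-chains. Then (3.4) reads

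$$\operatorname{rank}\partial_{r-2}+\operatorname{rank}\partial_{r-1}<N,$$

with ranks over $\mathbb Z_2$. This proves the assertions about the test.

For the listing, suppose that the selected coordinates have been fixed in some blocks. Delete the other coordinates of those blocks, and let $W'$ be the resulting projection of $W$.

If the projection is not injective on $W$, a nonzero vector in its kernel shows that no completion of the partial selection is regular. If it is injective, then a completion is regular for $W$ if and only if it is regular for $W'$. The number of blocks and the dimension are unchanged, and so is $r$.

Thus Theorem 2.2 decides, at the same cost as before, whether a partial selection has a nonregular completion. Traverse the binary tree of partial selections depth first, entering only the nodes that have such a completion. This requires $O(k)$ tests between consecutive outputs. ∎

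The same proofs cover additional smooth constraints on $(x,y)$. The gradient of an equality constraint is added to (3.1) and to the definition of $Z$. An active inequality constraint becomes a block with one coordinate, and $k$ then counts all blocks. The integer $r=k-\dim W$ is still at most $n$. So the test remains polynomial for fixed $n$, whatever the number of upper-level constraints.

**Example 3.1.** Let $n=2$, $z^*=0$, $\gamma>0$ and

$$g_1=x_1-y_1,\qquad g_2=x_2-y_1-y_2,\qquad g_3=\gamma x_1-x_2-y_3.$$

Here $k=3$ and $r=2$. If $(Ah)^1=0$ for some $h\in P$, then $h=0$, so $\{1\}$ is not a face. The directions with $v=0$ and $u=(1,0)$ or $u=(1,\gamma)$ show that $\{2\}$ and $\{3\}$ are faces.

The edge $\{2,3\}$ requires $v_1=u_2=\gamma u_1$ with $u_1>0$ and $v_1\le u_1$. It is therefore present exactly when $\gamma\le1$. By Theorem 3.2, all eight branches satisfy MFCQ if and only if $\gamma>1$.

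To show that Corollary 3.3 cannot be substantially improved, we use *triangular systems*. These have $z^*=0$ and

$$g_j(x,y)=q_j(x,y_1,\dots,y_{j-1})-y_j,\qquad j=1,\dots,m,\tag{3.5}$$

with linear $q_j$. The $j$th complementarity condition says that $q_j\ge0$ and $y_j\in\{0,q_j\}$.

On each branch the equality constraints are independent and determine $y$ as a linear function of $x$. The inequality constraints become $q_j\ge0$. Hence *a branch satisfies MFCQ if and only if some $x$ makes all the $q_j$ positive on it*.

To *impose* an inequality $q\ge0$ will mean to append to (3.5) a new variable $y_j$, with $q_j=q$, that occurs nowhere else.

We also recall the qualification of [8, Corollary 3.2] in the case $I_g=I_y=\emptyset$. The mapping with components $y_ig_i(x,y)$ is 2-regular with respect to $h$ if the vectors

$$v_i\nabla g_i+\langle\nabla g_i,h\rangle e^i,\qquad i\in I_0,\tag{3.6}$$

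are linearly independent. The qualification requires such directions to be dense in $L$.

**Theorem 3.4.** *The following hold, even for linear $g$.*

1. *If $n$ is part of the input, deciding the piecewise MFCQ is coNP-complete. Under the exponential time hypothesis, it cannot be decided in time $\varphi(n)\,\ell^{o(n)}$, where $\ell$ is the input length and $\varphi$ is any computable function.*
2. *For $n=1$, deciding whether the 2-regular directions are dense in $L$ is coNP-hard.*

*Proof.* A violating branch can be checked by linear programming, which gives membership in coNP.

For hardness, take a graph whose vertex set $V$ is partitioned into nonempty classes $V_1,\dots,V_p$. Deciding whether it has a clique with one vertex in each class is NP-hard. Under the exponential time hypothesis, this cannot be done in time $\varphi(p)|V|^{o(p)}$ [4, Chapters 13 and 14].

Use design variables $x_0,x_1,\dots,x_p$. For each $a\in V$, introduce a variable $t_a$ in (3.5) with $q_a=x_0$. Put

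$$\psi_a(t):=t_a-\sum\{t_b\mid b\ne a,\ b\text{ is not adjacent to }a\},$$

and impose

$$x_j-\psi_a(t)\ge0\quad(a\in V_j,\ j=1,\dots,p),\qquad (2p-1)x_0-2\sum_{j=1}^px_j\ge0.$$

On a branch, $t=x_0\theta$ for some $\theta\in\{0,1\}^V$. Normalizing $x_0=1$, we see that the branch satisfies MFCQ exactly when

$$\sum_{j=1}^p\max_{a\in V_j}\psi_a(\theta)<p-\tfrac12 .$$

Each maximum is an integer not exceeding $1$. So MFCQ fails exactly when every class $V_j$ contains a vertex $a_j$ with $\psi_{a_j}(\theta)=1$. Such vertices have $\theta_{a_j}=1$ and are pairwise adjacent. Conversely, the indicator vector of a clique $\{a_1,\dots,a_p\}$ has this property. Since $n=p+1$ and $m=2|V|+1$, the first assertion follows.

For the second assertion, take positive integers $\alpha_1,\dots,\alpha_p,\beta$, and let $z^*=0$ and

$$g_j=x-y_j\quad(j\le p),\qquad g_{p+1}=y_{p+1}+\sum_{j\le p}\alpha_jy_j-\beta x.$$

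The cone $L$ is the union of the $2^p$ rays spanned by

$$u=1,\qquad (v_1,\dots,v_p)=\theta\in\{0,1\}^p,\qquad v_{p+1}=\max\{0,\beta-\langle\alpha,\theta\rangle\}.$$

If $\langle\alpha,\theta\rangle=\beta$, the last vector in (3.6) vanishes along the ray. Otherwise, the $y$-components of the vectors (3.6) form a triangular matrix with nonzero diagonal. So the 2-regular directions are dense if and only if no subset of the $\alpha_j$ sums to $\beta$. The subset sum problem is NP-complete [10]. ∎

Thus, for fixed $n$, the qualification stated branch by branch is tractable, while the one stated without branches is not, unless P = NP. Checking 2-regularity for a single given direction is of course easy.

## 4. Optimality conditions

Let $\Lambda$ be the set of all $(\lambda_i,\nu_i)_{i\in I_0}$ that can be completed to multipliers satisfying

$$\nabla f=\sum_{i\in I_0\cup I_y}\lambda_ie^i+\sum_{i\in I_0\cup I_g}\nu_i\nabla g_i.\tag{4.1}$$

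The point $z^*$ is *strongly stationary* if $\Lambda$ contains a nonnegative vector. It is *B-stationary* if $\nabla f\in L^*$. Under the piecewise MFCQ, every local solution of (1.2) is B-stationary.

**Theorem 4.1.** *Suppose that the piecewise MFCQ holds at $z^*$ and that $z^*$ is B-stationary, for instance a local solution of (1.2). Then there exist multipliers satisfying (4.1) and a set $\sigma\subset I_0$ such that*

$$|\sigma|=r-1\le n-1,\qquad \lambda_i\ge0,\ \ \nu_i\ge0\quad\forall\, i\in I_0\setminus\sigma.\tag{4.2}$$

*The set $\sigma$ can be found among the faces of any prescribed $(r-2)$-cycle of $\Delta$ that is not a boundary. Moreover, every solution of (4.1) has $\lambda_i\ge0$ and $\nu_i\ge0$ for at least one $i\in I_0$.*

*Proof.* For each partition $(R,Q)$, the function $\langle\nabla f,\cdot\rangle$ is nonnegative on the linearization of $D_{RQ}$. By the Farkas lemma, there is an element of $\Lambda$ with $\nu_i\ge0$ for $i\in R$ and $\lambda_i\ge0$ for $i\in Q$.

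In particular $\Lambda\ne\emptyset$, so $\Lambda$ is a translate of the subspace $W$ from the proof of Theorem 3.2. By that proof, all selections are regular. Now apply Theorem 2.3. ∎

For fixed $n$, the existence of multipliers satisfying (4.2) can be checked in polynomial time, with one linear system for each $\sigma$.

**Corollary 4.2.** *Suppose that the piecewise MFCQ holds at $z^*$ and that $r=1$, as is necessarily the case when $n=1$. Then*

$$T_D(z^*)^*=P^*,\qquad\operatorname{conv}T_D(z^*)=P.$$

*Consequently, $z^*$ is B-stationary if and only if it is strongly stationary.*

*Proof.* If $n=1$, then $r=1$, since $1\le r\le n$. Apply Theorem 4.1 to a linear function with gradient $c\in L^*$. The set $\sigma$ is empty, so $c\in P^*$. The reverse inclusion follows from $L\subset P$.

The convex hull of $L$ is a polyhedral cone, and so it equals $L^{**}=P$. Finally, $T_D(z^*)=L$, and by the Farkas lemma $\nabla f\in P^*$ means strong stationarity. ∎

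With one more design variable, no such description is possible. Hardness of local optimality in bilevel programming is classical [19], and global optimization is hard even with one upper-level variable [18]. The next theorem shows that hardness persists under the piecewise MFCQ as soon as Corollary 4.2 ceases to apply.

**Theorem 4.3.** *Let $n=2$, and consider points at which the piecewise MFCQ holds.*

1. *Deciding B-stationarity is coNP-complete, even for linear $f$ and $g$.*
2. *For infinitely many $m$ there is a linear $g$ with the following property. Every representation of $T_D(z^*)^*$ as the projection of a polyhedral cone needs $2^{\Omega(\sqrt m)}$ inequalities.*

*Proof.* A branch with a descent direction certifies that $z^*$ is not B-stationary, so the problem is in coNP.

Given an integer matrix $B$ with rows $B_j$ and an integer vector $b$, put

$$X:=\{\theta\in\{0,1\}^p\mid B\theta\le b\}.$$

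Construct a triangular system with variables $t_1,\dots,t_p$, each having $q_j=x_1$. Then impose

$$x_2\ge0,\qquad x_2+b_jx_1-B_jt\ge0\quad\forall\, j.$$

Taking $x_1=1$ and $x_2$ large shows that every branch satisfies MFCQ. Also, $D=L$.

Let $f=2x_2-x_1$. At points of $D$ with $x_1=0$ we have $f\ge0$. At points with $x_1=1$ we have $t=\theta\in\{0,1\}^p$. The least feasible value of $x_2$ is then $0$ if $\theta\in X$, and at least $1$ otherwise. Hence $z^*=0$ is B-stationary if and only if $X=\emptyset$. Deciding whether $X\ne\emptyset$ is NP-complete [10], which proves the first assertion.

Since $x_2\ge0$ on $L$, the face $\{x_2=0\}$ of $\operatorname{conv}L$ is generated by the points of $L$ with $x_2=0$. Such a point has either $x_1=0$ and $t=0$, or $x_1>0$ and $t/x_1\in X$. Thus the section of $\operatorname{conv}L$ by $x_1=1$, $x_2=0$ projects onto $\operatorname{conv}X$.

Suppose that $L^*=\{c\mid\exists\,\eta:\ Mc+M'\eta\ge0\}$, with $N$ inequalities. By the Farkas lemma,

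$$\operatorname{conv}L=\{M^T\mu\mid\mu\ge0,\ (M')^T\mu=0\}.$$

Equations in the description of $L^*$ would only add components of $\mu$ without sign restriction. So $\operatorname{conv}X$ is the projection of a polyhedron given by $N$ inequalities and some equations.

Now use variables $\theta_{ij}$, $1\le i\le j\le l$, and the inequalities

$$\theta_{ij}\le\theta_{ii},\qquad\theta_{ij}\le\theta_{jj},\qquad\theta_{ii}+\theta_{jj}-\theta_{ij}\le1\qquad(i<j).$$

Then $m=\Theta(l^2)$, and $\operatorname{conv}X$ is the correlation polytope of order $l$. Every extended formulation of this polytope has $2^{\Omega(l)}$ inequalities [5]. ∎

We next compare Theorem 4.1 with other conditions. Recall that M-stationarity asks for multipliers such that, for each $i\in I_0$, either $\lambda_i\nu_i=0$ or both numbers are positive. Condition (4.2) says nothing about the signs on $\sigma$, so for $r\ge2$ it supplements M-stationarity and does not replace it. Our last two examples show that it gives new information for every $n$, and that its bound is exact.

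**Example 4.1.** Take the constraints of Example 2.1 with $m=2$, and let $f=x-y_1-y_2$. The origin is not a local solution, since $f$ decreases along the feasible ray through $(1,1,1)$. Equation (4.1) reads

$$\nu_1+\nu_2=1,\qquad\lambda_i=\nu_i-1.$$

The solution $\nu=(1,0)$, $\lambda=(0,-1)$ shows that the origin is M-stationary.

The critical directions are the rays through $(1,1,0)$ and $(1,0,1)$. For both, the primal-dual conditions of [8, Theorem 4.2] hold, because $\nabla f=\nabla g_1-e^2=\nabla g_2-e^1$. However, (4.2) would require $\nu_1\ge1$ and $\nu_2\ge1$. So Theorem 4.1 rejects this point.

For general $n$, rename $x$ as $x_1$. For $j=2,\dots,n$, add a design variable $x_j$ and a variable $y_{j+1}$ with $g_{j+1}=x_j$, and subtract $y_{j+1}$ from $f$. The piecewise MFCQ still holds, with $r=n$ and $k=n+1$. Each new index has multipliers $(-1,0)$, so the origin remains M-stationary. Theorem 4.1 requires two nonnegative pairs, and no solution of (4.1) has more than one.

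**Example 4.2.** Let $n\ge2$. For $j=1,\dots,n-1$, introduce in (3.5) a variable $t_j$ with $q_j=x_j$. Then impose

$$x_n+(2t_j-x_j)\ge0,\qquad x_n-(2t_j-x_j)\ge0,\qquad j=1,\dots,n-1.$$

On every branch $2t_j-x_j=\pm x_j$. Any $x$ with $0<x_j<x_n$ for all $j<n$ therefore makes all the $q$'s positive, and the piecewise MFCQ holds.

On $D$ we have $0\le x_j\le x_n$. So the origin is a global minimizer of

$$f=(n-1)x_n-\sum_{j<n}x_j.$$

For $j<n$, let $h^j$ be the direction with $x_j=2$, $t_j=1$ and all other components zero. The block of $Ah^j$ belonging to $t_j$ is $(1,1)$, and all other blocks vanish. Multiplying (4.1) by $h^j$ gives

$$\lambda_j+\nu_j=-2,\qquad j=1,\dots,n-1.$$

Hence every choice of multipliers violates the sign conditions of strong stationarity at these $n-1$ indices. The bound in Theorem 4.1 cannot be lowered.
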